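# SmoothPath: ReLU Network Feature Interactions of Every Order via Compressed Path Integrals

Claude

*Autonomous unpublished manuscript*

## Abstract

SmoothGrad and SmoothHess explain a ReLU network by estimating two derivatives of its Gaussian smoothing at one point. We show that a single batch of gradient calls recovers the *entire* smoothed network on a ball, with an error that does not depend on the input dimension. We determine the optimal error as a function of the radius. On a ball of radius $\alpha\sqrt{2\ln n}$ standard deviations, the best uniform error from $n$ calls is $n^{\alpha^2-1/2+o(1)}$ for $\alpha\le 1/2$ and $n^{-(1-\alpha)^2+o(1)}$ for $1/2\le\alpha\le1$. For $\alpha>1$, recovery is impossible. The same rates govern global maximization of the smoothed network, with no convexity assumption. On any fixed ball, we recover the interaction tensors of all orders, at all points simultaneously, at the optimal rate $n^{-1/2}$ with no logarithmic factor. The upper bounds hold for all Lipschitz functions. The lower bounds hold for ReLU networks and adaptive algorithms.

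## 1 Introduction

A local explanation describes how a model behaves near one input. Gradients describe the effects of single features, and higher derivatives describe interactions among features [5, 6]. The higher derivatives of a ReLU network vanish almost everywhere, so the network must be smoothed first.

Gaussian convolution is a natural choice. SmoothGrad [2, 3] is the gradient of the convolved network $h$. Torop et al. [1] introduced its Hessian, SmoothHess, and proved that on the order of $d/\varepsilon^2$ gradient calls estimate it to accuracy $\varepsilon$ in dimension $d$. They evaluate the resulting quadratic model in two ways: by its fit on a ball, and by the attack obtained from optimizing it on a ball.

Both tests treat the two derivatives as a proxy for a function on a neighborhood. This suggests a more basic question: *how much of $h$ do $n$ gradient calls determine, and out to what distance?* The question covers interactions of every order, their variation across the neighborhood, and the globally best perturbation.

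For one point chosen in advance, reweighting the samples gives an answer. The difficulty is to be correct at all points at once. A ball in $\mathbb R^d$ contains exponentially many well-separated points, and at some of them a single sample receives weight exponential in $\sqrt d$.

We show that uniformity is nearly free. The value $h(x)$ is an integral of $\nabla h$ along *any* path to $x$. Our estimator, *SmoothPath*, chooses a path whose early segments have short descriptions and whose late segments are almost orthogonal to the network's gradients.

Our **contributions** are:

- We recover $h$ uniformly on a ball of any radius, with a dimension-free error bound and polynomial time per evaluation (Theorem 1).
- On a fixed ball, we recover all derivatives of $h$ at all points at rate $n^{-1/2}$ (Theorem 2). Interactions of any fixed order therefore need no more calls than SmoothGrad, up to a constant.
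- We prove lower bounds for ReLU networks (Theorem 3). They identify the exact error exponent for both recovery and global optimization, and a sharp limit at radius $\sqrt{2\ln n}$ (Corollary 1).

Sec. 2 reviews earlier work and Sec. 3 fixes notation. Sec. 4 presents SmoothPath and the upper bounds, and Sec. 5 gives the lower bounds. Sec. 6 discusses limitations. Full proofs are in the appendices.

## 2 Related Work

**Feature Importance and Interactions:** Integrated Gradients [4] and Integrated Hessians [5] integrate derivatives along straight paths in order to define attributions. We integrate along data-dependent paths in order to control estimation error. The guarantee of [1] concerns one derivative at one point and grows linearly with $d$. Mohapatra et al. [9] note that the derivatives of all orders determine $h$, and give estimators for first-order statistics.

**Local Models of a Gaussian Convolution:** The closest result we know is due to Bubeck et al. [7, Lemma 9]. They approximate $\nabla h$ to accuracy $\varepsilon$, uniformly on a ball of radius of order $1/\sqrt{\log(1/\varepsilon)}$, from $\tilde O(d/\varepsilon^2)$ reweighted gradients. Carmon et al. [8] remove the factor $d$ for convex optimization by not building a uniform model. At a single point, the threshold $\sqrt{2\ln n}$ is the importance sampling threshold of Chatterjee and Diaconis [13].

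**Dimension Reduction from Gradients:** Principal components of gradients underlie active subspaces [10], dimension-free testing of low-dimensional functions [11], and agnostic learning with queries [12]. This idea already suggests that some dimension-free bound is possible. However, keeping $\varepsilon^{-2}$ components and applying a $d/\varepsilon^2$ bound to them costs $\varepsilon^{-4}$ calls. Our results give the optimal $\varepsilon^{-2}$, as well as the optimal dependence on the radius.

**Borrowed Techniques:** Applying a robust mean estimator to each link of a chain is the approach of Bartl and Mendelson [14]. Our first path is based on the perceptron argument [16]. Our second adapts van Handel's interpolation method for chaining [15]. The lower bounds combine randomly signed bumps [20] with the standard bandit argument [19].

## 3 Technical Preliminary

**Setting:** Let $f:\mathbb R^d\to\mathbb R$ be Lipschitz, for example a logit or internal neuron of a ReLU network. Given a point $x_0$ and a covariance $\Sigma\succ0$, replace $f$ by $x\mapsto f(x_0+\Sigma^{1/2}x)$ and divide by a known bound on its Lipschitz constant. We may thus assume that $x_0=0$, $\Sigma=I$, and $f$ is 1-Lipschitz. Put

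$$Z\sim\mathcal N(0,I),\qquad g=\nabla f(Z),\qquad h(x)=\mathbb E f(x+Z)-\mathbb E f(Z).$$

We subtract a constant because gradients cannot detect it.

We write $|\cdot|$ for the Euclidean norm, $B_R$ for the closed ball of radius $R$ about $0$, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Tensors carry the operator norm $\|T\|=\sup_{u_1,\dots,u_k\in B_1}|T[u_1,\dots,u_k]|$. For symmetric $T$, the supremum is attained with $u_1=\dots=u_k$ [22].

The symbols $C,c,n_0$ denote positive absolute constants, which may change between lines. We write $A\lesssim B$ for $A\le CB$.

**Reweighting:** A change of measure gives

$$\nabla h(x)=\mathbb E[w_x(Z)\,g],\qquad w_x(z)=e^{\langle x,z\rangle-\langle x,x\rangle/2},\qquad \|w_x(Z)\|_p=e^{(p-1)|x|^2/2}.\tag{1}$$

**Median of Means:** Given $n$ independent copies of a real random variable $X$ and an integer $1\le m\le n$, let $\mathrm{MoM}_m(X)$ be a median of the averages of $m$ disjoint blocks of size $\lfloor n/m\rfloor$ [18]. Define

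$$\|X\|_{(m)}=\inf\Big\{\sqrt{m/n}\,\|X_1\|_2+\|X_2\|_1:\ |X|\le X_1+X_2,\ X_1,X_2\ge0\Big\}.$$

This quantity is subadditive and monotone in $|X|$.

**Lemma 1.** *We have $|\mathbb EX|\le\sqrt{n/m}\,\|X\|_{(m)}$. With probability at least $1-e^{-m/8}$,*
$$|\mathrm{MoM}_m(X)-\mathbb EX|\le8\|X\|_{(m)}.$$

**Margin Bound:** We also use a form of the PAC-Bayesian margin bound [17].

**Lemma 2.** *Let $|G|\le1$, and let $\hat P$ be the empirical law of $n\ge n_0$ independent copies of $G$. With probability at least $1-n^{-2}$, for all $v\in B_1$ and $t\ge n^{-1/2}$,*

$$\mathbb P(|\langle G,v\rangle|>4t)\le4\hat P(|\langle G,v\rangle|>t)+C\,\frac{\ln(ent^2)}{nt^2}.$$

Both lemmas are proved in App. A.1.

## 4 SmoothPath

**Estimation Along a Path:** We describe the estimator for any continuously differentiable $F:B_R\to\mathbb R$ satisfying

$$F(0)=0,\qquad \nabla F(x)=\mathbb E[\omega_x(Z)\,g],\tag{2}$$

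where the scalar weights $\omega_x$ are known. By (1), $h$ is an example. Let $U$ be uniform on $[0,1]$ and independent of $Z$. For $y,y'\in B_R$, the variable

$$X_{y,y'}=\omega_{y+U(y'-y)}(Z)\,\langle g,y'-y\rangle\tag{3}$$

has mean $F(y')-F(y)$.

We make $2n$ gradient calls at independent Gaussian points. The first $n$ give *pilot* gradients $g'_1,\dots,g'_n$. The rest, paired with independent uniform variables, form the *main sample* of $n$ copies of $(Z,g,U)$. The network is never called again.

**Definition 1.** (SmoothPath) Let $m_i=2^i\lceil32\ln n\rceil$ and $\tau_i=R2^{-i/2}$, and let $J$ be the largest integer with $m_J\le n$. Given $x\in B_R$, start from $y=y_0=0$. In stage $i=1,\dots,J$, while some pilot gradient has $|\langle g'_l,x-y\rangle|>\tau_i$, take the first such $l$ and update

$$y\leftarrow\mathrm{Proj}_{B_R}\big(y+\tau_i\,\mathrm{sign}(\langle g'_l,x-y\rangle)\,g'_l\big).$$

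Let $y_i$ be the value of $y$ at the end of stage $i$. Using the main sample, return

$$\hat F(x)=\sum_{i=1}^J\mathrm{MoM}_{m_i}(X_{y_{i-1},y_i}).$$

**Proposition 1.** *Suppose that (2) holds and that $\sup_{x\in B_R}\|\omega_x(Z)\|_p\le\Omega$ for some $p\in[1,2]$. For $n\ge n_0$, with probability at least $1-1/n$,*

$$\sup_{x\in B_R}|\hat F(x)-F(x)|\le CR\,\Omega\,n^{1/p-1}\ln^2n.$$

*Evaluating $\hat F(x)$ takes $O(n^2d)$ arithmetic operations and $O(n\ln n)$ weight evaluations.*

The proof, in App. A, rests on a cancellation. As $x$ ranges over the ball, the $i$-th segment takes only $n^{O(2^i)}$ values, so a union bound inflates its error by about $2^{i/2}$. Its inner product with a typical gradient is about $R2^{-i/2}$, which offsets this factor.

**Recovering the Smoothed Network:** Put $b_n=\sqrt{2\ln n}$ and

$$\varepsilon_n(R)=\min_{1\le p\le2}n^{1/p-1}e^{(p-1)R^2/2}=\begin{cases}e^{R^2/2}/\sqrt n,&R\le b_n/2,\\ e^{-(b_n-R)^2/2},&b_n/2\le R\le b_n,\\ 1,&R\ge b_n.\end{cases}\tag{4}$$

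The minimizers in the three cases are $p=2$, $p=b_n/R$ and $p=1$.

**Theorem 1.** *For every $d$, every 1-Lipschitz $f$, every $R>0$ and $n\ge n_0$, SmoothPath with $\omega=w$ satisfies, with probability at least $1-1/n$,*

$$\sup_{x\in B_R}|\hat h(x)-h(x)|\le CR\,\varepsilon_n(R)\ln^2n.$$

*On this event, every maximizer of $\hat h$ on $B_R$ maximizes $h$ on $B_R$ to within twice this error.*

*Proof.* Apply Proposition 1 with (1) and the best $p$. A maximizer exists because $\hat h$ takes finitely many values. ∎

**Interactions of Every Order:** On a fixed ball, the logarithms can be removed, and all derivatives can be recovered together.

**Theorem 2.** *For every $d,n\ge1$, $R\ge0$ and $\gamma\in(0,1/2]$, there is an estimator with the following guarantee. It receives the gradients of a 1-Lipschitz $f$ at $n$ independent Gaussian points, together with those points. It returns a 1-Lipschitz function whose smoothing $\hat h$ satisfies, with probability at least $1-\gamma$,*

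$$\sup_{x\in B_R}\|\nabla^k\hat h(x)-\nabla^kh(x)\|\le C\,k!\,e^{CR^2}\sqrt{\frac{\ln(1/\gamma)}n}\qquad\text{for all }k\ge0.$$

For an $L$-Lipschitz network and $\Sigma=\sigma^2I$, the ball has radius $R\sigma$ and the bound is multiplied by $L\sigma^{1-k}$. The case $k=1$ removes the dimension and the logarithms from the bound of [7], and allows any fixed radius.

The proof, in App. B, uses a finer path. Its segments follow the eigenspaces of the gradient second moment matrix, so that the errors at different scales are summable. We run this path in a complex neighborhood of the ball and obtain all derivatives from Cauchy's estimate.

At $x=0$, Proposition 1 gives a polynomial-time alternative. Let $\mathrm{He}_j$ denote the probabilists' Hermite polynomials. Differentiating (1) gives, for unit $u$ and $k\ge1$,

$$\nabla^kh(0)[u,\dots,u,\cdot\,]=\mathbb E[\mathrm{He}_{k-1}(\langle u,Z\rangle)\,g].\tag{5}$$

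Hence $F(u)=\nabla^kh(0)[u,\dots,u]$ satisfies (2) on $B_1$ with $p=2$ and $\Omega=k\sqrt{(k-1)!}$. SmoothPath therefore estimates the order-$k$ interaction along all directions simultaneously, with error $Ck\sqrt{(k-1)!}\,\ln^2n/\sqrt n$.

## 5 Lower Bounds

**Query Model:** A *local query* at a point may return anything determined by $f$ on arbitrarily small neighborhoods of that point, including its value and gradient. Algorithms may be randomized and adaptive, and may query anywhere in $\mathbb R^d$. The *regret* of an output $\hat x\in B_R$ is $\max_{B_R}h-h(\hat x)$.

**Theorem 3.** *Let $n\ge n_0$. In each case below, for every algorithm making $n$ local queries, there is a 1-Lipschitz ReLU network on which the stated failure occurs.*

1. *If $1\le R\le b_n$ and $d\ge2n^8$, the regret is at least $c\,\varepsilon_n(R)/\ln^{3/2}n$ with probability at least $1/2$.*
2. *If $b_n\le R\le\sqrt n$ and $d\ge10n$, the regret is at least $(R-b_n)/\sqrt2-4$ with probability at least $1/2$.*
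3. *If $k\ge1$ and $d\ge2n+1$, an output tensor $\hat T$ has $\|\hat T-\nabla^kh(0)\|\ge c_k/\sqrt n$ with probability at least $3/32$. Here $c_k>0$ depends only on $k$.*

The proof is in App. C. Part 3 and Theorem 2 show that, at a small fixed failure probability, interactions of every fixed order have dimension-free query complexity $\Theta(\varepsilon^{-2})$.

**The Exact Exponent:** A uniform estimate with error $\varepsilon$ yields a point of regret at most $3\varepsilon$, so parts 1 and 2 also bound the error of recovery. Halving $n$ changes (4) by a factor of at most $\sqrt2$, and $|h|\le R$ on $B_R$. Theorems 1 and 3 therefore give the following.

**Corollary 1.** *Let $\mathcal E_n(R)$ be the infimum of the uniform errors on $B_R$ that are attainable in every dimension from $n$ local queries, with probability $3/4$ for each 1-Lipschitz $f$. For fixed $\alpha>0$, as $n\to\infty$,*

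$$\mathcal E_n\big(\alpha\sqrt{2\ln n}\big)=\begin{cases}n^{\alpha^2-1/2+o(1)},&\alpha\le1/2,\\ n^{-(1-\alpha)^2+o(1)},&1/2\le\alpha\le1,\\ \Theta(\sqrt{\ln n}),&\alpha>1.\end{cases}$$

*The same holds for the optimal regret. Non-adaptive Gaussian gradient calls attain these rates.*

## 6 Conclusion and Future Work

The samples used for SmoothGrad and SmoothHess determine the whole smoothed network on a ball, including its interactions of every order and its best perturbation. Their reach is $\sqrt{2\ln n}$ standard deviations. In high dimension, adaptive queries improve neither this reach nor the error exponent within it.

**Limitations:** Our results concern the number of network calls, and we report no experiments. SmoothPath can be evaluated in polynomial time, but we make no such claim for maximizing it or for the estimator of Theorem 2. The bounds scale with a global Lipschitz constant, which can be large for trained networks. For growing radii, a polylogarithmic gap remains between the upper and lower bounds. We have not optimized the dependence on the order $k$.

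## A Proof of Proposition 1

### A.1 Preliminary

*Proof of Lemma 1.* If $|X|\le X_1+X_2$, then $|\mathbb EX|\le\|X_1\|_2+\|X_2\|_1$, which gives the first claim. We can also write $X=X_1'+X_2'$ with $|X_1'|\le X_1$ and $|X_2'|\le X_2$. Each block has at least $n/(2m)$ elements, so its average has expected absolute error at most $\sqrt{2m/n}\|X_1\|_2+2\|X_2\|_1$.

By Markov's inequality, a block errs by more than $8\|X\|_{(m)}$ with probability at most $1/4$. By Hoeffding's inequality, at least half of the blocks do so with probability at most $e^{-m/8}$. ∎

*Proof of Lemma 2.* The function $\Lambda(t)=\ln(ent^2)/t^2$ decreases for $t\ge n^{-1/2}$. Fix $t\in[n^{-1/2},1]$, so that $\Lambda=\Lambda(t)\ge\ln n$. Put $\sigma^2=1/(2\Lambda)$ and $\ell_u=\mathbf 1\{|\langle G,u\rangle|>2t\}$, and let $P$ be the law of $G$.

Since $Pe^{-\ell_u}\le e^{-P\ell_u/2}$, the variable $\exp(n(P\ell_u/2-\hat P\ell_u))$ has mean at most $1$. With probability at least $1-n^{-3}$, its average over $u\sim\mathcal N(0,\sigma^2I)$ is thus at most $n^3$. The variational formula for relative entropy then gives, for all $v\in B_1$,

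$$n\,\mathbb E_{u\sim\mathcal N(v,\sigma^2I)}\big[\tfrac12P\ell_u-\hat P\ell_u\big]\le\frac{|v|^2}{2\sigma^2}+3\ln n\le4\Lambda.$$

By symmetry and the Gaussian tail bound,

$$\tfrac12\mathbf 1\{|\langle G,v\rangle|>2t\}\le\mathbb E_u\ell_u\le\mathbf 1\{|\langle G,v\rangle|>t\}+\frac2{ent^2}.$$

Hence $P(|\langle G,v\rangle|>2t)\le4\hat P(|\langle G,v\rangle|>t)+20\Lambda/n$. This inequality is trivial for $t>1$. Take a union bound over the values $t=2^jn^{-1/2}\le1$, and round a general $t$ up to the next number of the form $2^jn^{-1/2}$. ∎

### A.2 Main Result

Write $\kappa=\Omega n^{1/p-1}$. Condition on a pilot sample for which Lemma 2 holds with $G=g$.

**Counting segments.** Projection onto $B_R$ does not increase the distance to $x$. An update in stage $i$ therefore decreases $|x-y|^2$ by at least $2\tau_i^2-\tau_i^2=\tau_i^2$. Since $|x|\le R$, stages $1,\dots,i$ contain at most $2^i$ updates in total. This also proves the running time.

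An update is specified by a stage, an index and a sign. As $x$ varies, the pair $(y_{i-1},y_i)$ thus takes at most $(2nJ+1)^{2^i}\le n^{2\cdot2^i}$ values. These values do not depend on the main sample, and $e^{-m_i/8}\le n^{-4\cdot2^i}$. So Lemma 1 holds for all segments in all stages, except with probability $2n^{-4}$.

Put $y_{J+1}=x$ and $X_i=X_{y_{i-1},y_i}$. Since $m_J>n/2$, for every $x\in B_R$,

$$|\hat F(x)-F(x)|\le8\sum_{i=1}^J\|X_i\|_{(m_i)}+\sqrt2\,\|X_{J+1}\|_{(m_J)}.\tag{6}$$

**Bounding one segment.** Fix $1\le i\le J+1$. Let $v=(y_i-y_{i-1})/(2R)\in B_1$ and $A=2^{-(i-1)/2}\ge n^{-1/2}$. The stopping rule gives $\max_l|\langle g_l',v\rangle|\le A$.

Let $Y=|\langle g,v\rangle|\le1$. By Lemma 2, $\mathbb P(Y>t)\lesssim\ln n/(nt^2)$ for $t\ge4A$. Integrating,

$$\|Y\mathbf 1\{Y>4A\}\|_2\lesssim\ln n/\sqrt n.$$

Let $W$ be the absolute value of the weight in $X_i$, so that $\|W\|_p\le\Omega$. Write $W=W_1+W_2$ with $W_1=W\mathbf 1\{W\le\Omega n^{1/p}\}$. Then

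$$\mathbb EW_1^2\le(\Omega n^{1/p})^{2-p}\Omega^p=n\kappa^2,\qquad\mathbb EW_2\le(\Omega n^{1/p})^{1-p}\Omega^p=\kappa.$$

We have

$$\frac{|X_i|}{2R}=WY\le4AW_1+\big(W_1Y\mathbf 1\{Y>4A\}+W_2\big).$$

Measure the first term in $L^2$ and the bracket in $L^1$. By Cauchy–Schwarz,

$$\|X_i\|_{(m)}\lesssim R\kappa\,(A\sqrt m+\ln n).$$

In each term of (6), $A\sqrt m\lesssim\sqrt{\ln n}$. There are $O(\ln n)$ terms, which completes the proof. ∎

## B Proof of Theorem 2

Let $r=R+1$ and $\iota=\sqrt{-1}$. Extend $\langle\cdot,\cdot\rangle$ bilinearly to $\mathbb C^d$. The formula $h(\zeta)=\mathbb E[(w_\zeta(Z)-1)f(Z)]$ extends $h$ to an entire function. By the identity theorem, $\nabla h(\zeta)=\mathbb E[w_\zeta(Z)g]$ on $\mathbb C^d$. Put $\mathcal B=\{x+\iota x':x,x'\in B_r\}$.

We first show that, for $n\ge n_0$, three independent samples of size $n$ give an estimate $\tilde h$ with

$$\mathbb P\Big(\sup_{\mathcal B}|\tilde h-h|\le e^{Cr^2}/\sqrt n\Big)\ge3/4.\tag{7}$$

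Two of the samples are pilots, with empirical laws $\hat P_1$ and $\hat P_2$. The third is the main sample. In this appendix $m_i=C_02^i$, where $C_0$ is a large absolute integer chosen below, and $J$ is the largest integer with $m_J\le n$.

### B.1 Preliminary

**Blocks.** Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\hat P_1gg^T$, padded with zeros. They sum to at most $1$. For $0\le j<J$, let $\Pi_j$ project onto the eigenvectors with indices in $[2^j,2^{j+1})$. Let $\Pi_J$ project onto the remaining ones. Define

$$s_j=|\Pi_jg|^2,\qquad G_j=s_j^{-1/3}\,\Pi_jg,\qquad\beta_j^2=2^j\lambda_{2^j}+\hat P_2s_j+2^{(j-J)/2},$$

with $G_j=0$ when $s_j=0$. Then $\sum_js_j\le1$ and $|G_j|=s_j^{1/6}\le1$. Since $\sum_j2^j\lambda_{2^j}\le2$,

$$\sum_j\beta_j^2\le7,\qquad\hat P_1\langle g,\Pi_jv\rangle^2\le\beta_j^22^{-j}|\Pi_jv|^2.\tag{8}$$

**Seminorms.** Put

$$N_j(v)=\big(\beta_j^{-2}\hat P_2\langle G_j,v\rangle^6\big)^{1/6}.$$

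Since $\hat P_2s_j\le\beta_j^2$, we have $N_j(v)\le|v|$. For the same reason, $\mathbb EN_j(Z)^6\le15$ for a fresh Gaussian vector $Z$. For $0\le i<J$, define

$$M_i(v)=\max\Big\{\max_{0\le j\le J}2^{i/2-|i-j|/24}N_j(v),\ \max_{j\le i}2^{i-j}|\Pi_jv|\Big\},$$

and let $\mathcal K_i=\{a:\langle a,v\rangle\le M_i(v)\text{ for all }v\}$. Note that $M_i^2\le\frac23M_{i+1}^2$.

We use Sudakov's inequality and its dual [21, §3.3]. If a seminorm $N$ is the support function of a compact convex set $\mathcal K$, then $\mathcal K$ is covered by $\exp(C(\mathbb EN(Z)/\eta)^2)$ Euclidean balls of radius $\eta$. Also, $B_1$ is covered by that many $N$-balls of radius $\eta$. We further use that the unit ball of $\mathbb R^m$ is covered by $(3/\eta)^m$ balls of radius $\eta\le1$.

**Lemma 3.** *(a) $B_1$ is a union of at most $e^{C2^i}$ sets of $M_i$-diameter at most $1$. (b) $\mathcal K_i$ is a union of at most $e^{C2^i}$ sets of Euclidean diameter at most $1/2$.*

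*Proof.* Let $N=\max_j2^{i/2-|i-j|/24}N_j$. Bounding the maximum by a sum gives $\mathbb EN(Z)\lesssim2^{i/2}$.

(a) Cover $B_1$ by $e^{C2^i}$ $N$-balls of radius $1/2$. For each $j\le i$, cover $\Pi_jB_1$ by at most $(6\cdot2^{i-j})^{2^j}$ balls of radius $2^{j-i-1}$, and pull this cover back under $\Pi_j$. Take the common refinement. Its size is $e^{C2^i}$ because $\sum_{j\le i}2^j(i-j+1)\lesssim2^i$.

(b) Let $\mathcal K$ have support function $N$. Comparing support functions gives

$$\mathcal K_i\subset\mathcal K+\sum_{j\le i}2^{i-j}\Pi_jB_1.$$

Cover $\mathcal K$ by $e^{C2^i}$ balls of radius $1/8$. Cover the $j$-th summand by $(48\cdot4^{i-j})^{2^j}$ balls of radius $2^{j-i}/16$. The radii sum to at most $1/4$, and the product of the counts is at most $e^{C2^i}$. ∎

**Lemma 4.** (Paths) *There are sets $\mathcal D_i\subset B_r$ for $0\le i<J$, determined by the pilots, with $|\mathcal D_i|\le e^{C_12^i}$ for an absolute constant $C_1$ independent of $C_0$, such that the following holds. For every $x\in B_r$ there are points $y_i\in\mathcal D_i$ and numbers $\rho_0,\dots,\rho_J>0$ with $\sum_i\rho_i^2\lesssim r^2$. Writing $y_{-1}=0$, $y_J=x$ and $\Delta_i=y_i-y_{i-1}$, we have for $0\le i,j\le J$*

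$$N_j(\Delta_i)\le\rho_i2^{-i/2+|i-j|/24},\qquad|\Pi_j\Delta_i|\le\rho_i2^{-(i-j)_+},\tag{9}$$

*and*

$$\mathbb E\max_{-1\le i\le J}\langle y_i,Z\rangle\lesssim r.\tag{10}$$

*Proof.* Let $\alpha$ range over the grid $r2^{-i}\{1,\dots,2^i\}$. By Lemma 3(b), $2\alpha\mathcal K_i$ splits into $e^{C2^i}$ cells of Euclidean diameter at most $\alpha$. By Lemma 3(a), each cell splits further into $e^{C2^i}$ cells of $M_i$-diameter at most $\alpha$. Form $\mathcal D_i$ by choosing, for each $\alpha$, one point of $B_r$ from each cell that meets $B_r$.

Fix $x$ and set $M_{-1}=0$. For $-1\le i<J$, let $x_i$ minimize

$$Q_i(y)=|y|^2+M_i(x-y)^2,$$

and let $\Phi_i$ be the minimum. Thus $x_{-1}=0$ and $\Phi_{-1}=0$. Set $x_J=x$ and $\Phi_J=|x|^2$.

Strong convexity gives $Q_i(y)\ge\Phi_i+|y-x_i|^2$. Taking $y=x$ gives $\Phi_J\ge\Phi_i+|x_J-x_i|^2$. For $i<k<J$, taking $y=x_k$ and using $M_i^2\le\frac23M_k^2$ gives

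$$\Phi_k\ge\Phi_i+|x_k-x_i|^2+\tfrac13M_k(x-x_k)^2.$$

Let $a_i=(\Phi_i-\Phi_{i-1})^{1/2}$. It follows that $\sum_ia_i^2\le r^2$, that $|x_i|\le r$, and that $|x_i-x_{i-1}|\le a_i$. For $0\le i<J$ we also get $M_i(x-x_i)\le2a_i$.

Every subgradient of $M_i$ lies in $\mathcal K_i$. The optimality condition for $x_i$ therefore gives

$$x_i\in M_i(x-x_i)\,\mathcal K_i\subset2a_i\mathcal K_i.$$

Round $a_i$ up to a grid value $\alpha_i\le a_i+r2^{-i}$. Choose $y_i\in\mathcal D_i$ with $|y_i-x_i|\le\alpha_i$ and $M_i(y_i-x_i)\le\alpha_i$. Then $M_i(x-y_i)\le3\alpha_i$.

Set $\alpha_{-1}=\alpha_J=r$ and $\rho_i=6(\alpha_{i-1}+\alpha_i)$, so that $\sum_i\rho_i^2\lesssim r^2$. The triangle inequality gives $|\Delta_i|\le\rho_i$ for all $i$, and $M_{i-1}(\Delta_i)\le\rho_i/2$ for $i\ge1$. These two bounds and $N_j\le|\cdot|$ imply (9).

Finally, $|x_k-x_i|^2\le|\Phi_k-\Phi_i|$ for all $i,k$. So the increments of $\langle x_i,Z\rangle$ have variances at most those of a standard Brownian motion at the times $\Phi_i\in[0,r^2]$. The Sudakov–Fernique inequality [21, §3.3] gives $\mathbb E\max_i\langle x_i,Z\rangle\le r$. Moreover,

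$$\mathbb E\max_i|\langle y_i-x_i,Z\rangle|\le\Big(\sum_i\alpha_i^2\Big)^{1/2}\lesssim r.$$

This proves (10). ∎

The next lemma transfers pilot moments to the population.

**Lemma 5.** *Suppose the conclusion of Lemma 2 holds. Let $v\in B_1$, $Y=|\langle G,v\rangle|$ and $q\in\{2,6\}$. If $\hat PY^q\le A^q$ and $A\ge n^{-1/2}$, then there is a threshold $T$ with*

$$\|Y\mathbf 1\{Y\le T\}\|_q\lesssim A,\qquad\|Y\mathbf 1\{Y>T\}\|_{5/4}\lesssim n^{-1/2}(A\sqrt n)^{-1/5}.$$

*Proof.* For all $t>0$, Lemma 2 gives

$$\mathbb P(Y>t)\lesssim\hat P(Y>t/4)+(t\sqrt n)^{-3/2},$$

the bound being trivial for $t<4n^{-1/2}$. Define $T\ge A$ by $T^q(T\sqrt n)^{-3/2}=A^q$. Integrating against $qt^{q-1}$ over $(0,T)$ proves the first claim.

For $t\ge T$, Markov's inequality gives $\hat P(Y>t/4)\lesssim(A/t)^q\le(t\sqrt n)^{-3/2}$. Hence

$$\mathbb EY^{5/4}\mathbf 1\{Y>T\}\lesssim T^{5/4}(T\sqrt n)^{-3/2}=n^{-5/8}(T\sqrt n)^{-1/4}.$$

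Since $T\ge A$, the second claim follows. ∎

### B.2 Main Result

Apply Lemma 2 to the first pilot with $G=g$. Conditionally on that pilot, the maps $g\mapsto G_j$ are fixed, so we may apply Lemma 2 to the second pilot with each $G_j$. All these conclusions hold with probability at least $1-(J+2)n^{-2}\ge7/8$. Fix such a pair of pilots.

**The estimator.** For $\zeta=x+\iota x'\in\mathcal B$, take the paths $(y_i)$ and $(y_i')$ given by Lemma 4 for $x$ and $x'$. Put $z_i=y_i+\iota y_i'$. Define $X_i=X_{z_{i-1},z_i}$ by (3) with $\omega=w$, so that $\mathbb EX_i=h(z_i)-h(z_{i-1})$. Set

$$\tilde h(\zeta)=\sum_{i=0}^{J-1}\mathrm{MoM}_{m_i}(X_i),$$

treating real and imaginary parts separately.

There are at most $e^{4C_12^i}$ segments at level $i$. For $C_0$ large enough, Lemma 1 holds for all of them, at all levels, with probability at least $7/8$. On this event, for every $\zeta\in\mathcal B$,

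$$|\tilde h(\zeta)-h(\zeta)|\lesssim\sum_{i=0}^J\|X_i\|_{(m_i)}.\tag{11}$$

All weights along the path are bounded in modulus by

$$W=\exp\big(r^2/2+\max_i\langle y_i,Z\rangle\big).$$

The maximum is an $r$-Lipschitz function of $Z$. Gaussian concentration and (10) give $\|W\|_5\le e^{Cr^2}$.

Thus $|X_i|\le W|\langle g,\Delta_i\rangle|+W|\langle g,\Delta_i'\rangle|$. We treat the first term. The argument uses only (9), so it applies equally to the second.

**One segment in one block.** Fix $i,j$ and put

$$\rho_{ij}=\rho_i2^{-(i-j)_+},\qquad v=\Pi_j\Delta_i/\rho_{ij},\qquad Y_2=|\langle g,v\rangle|,\qquad Y_6=|\langle G_j,v\rangle|.$$

By (9), $v\in B_1$. By (8) and (9), $\hat P_1Y_2^2\le A_2^2$ and $\hat P_2Y_6^6\le A_6^6$, where

$$A_2=\beta_j2^{-j/2+(j-i)_+/4},\qquad A_6=\beta_j^{1/3}2^{-i/2+|i-j|/24+(i-j)_+}.$$

Since $\beta_j\ge2^{(j-J)/4}$ and $n\ge2^J$,

$$\sqrt n\,\min(A_2,A_6)\ge2^{(J-\min(i,j))/4}.\tag{12}$$

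Also, $\rho_{ij}A_2\le\rho_i\beta_j2^{-i/2-|i-j|/4}$ and $\rho_{ij}A_6=\rho_i\beta_j^{1/3}2^{-i/2+|i-j|/24}$. Therefore

$$\rho_{ij}A_2^{1/4}A_6^{3/4}\le\rho_i\beta_j^{1/2}2^{-i/2-|i-j|/32}.\tag{13}$$

Let $T_2,T_6$ be the thresholds from Lemma 5, and let $E=\{Y_2\le T_2,\ Y_6\le T_6\}$. Since $Y_2=s_j^{1/3}Y_6$, we have $Y_2\le Y_6$ and $Y_2=s_j^{1/4}Y_2^{1/4}Y_6^{3/4}$. Hölder's inequality with $\frac12=\frac14+\frac18+\frac18$ gives

$$\|WY_2\mathbf 1_E\|_2\lesssim(\mathbb EW^4s_j)^{1/4}A_2^{1/4}A_6^{3/4}.$$

Off $E$, we have $Y_2\le Y_2\mathbf 1\{Y_2>T_2\}+Y_6\mathbf 1\{Y_6>T_6\}$. Lemma 5 and (12) then give

$$\|WY_2\mathbf 1_{E^c}\|_1\lesssim\|W\|_5\,n^{-1/2}2^{-(J-\min(i,j))/20}.$$

Write $\chi_j=\beta_j^{1/2}(\mathbb EW^4s_j)^{1/4}$. Combining the last two bounds with (13),

$$\sqrt n\,\|W\langle g,\Pi_j\Delta_i\rangle\|_{(m_i)}\lesssim\rho_i\chi_j2^{-|i-j|/32}+r\|W\|_52^{-(J-\min(i,j))/20}.\tag{14}$$

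**Summation.** Since $\sum_js_j\le1$, Cauchy–Schwarz and (8) give

$$\sum_j\chi_j^2\le\Big(\sum_j\beta_j^2\Big)^{1/2}(\mathbb EW^4)^{1/2}\lesssim\|W\|_5^2.$$

By Young's convolution inequality, the first terms in (14) sum over $i,j$ to $O(r\|W\|_5)$. So do the second terms, because exactly $2l+1$ pairs have $J-\min(i,j)=l$. Substituting into (11) proves (7).

**Confidence and derivatives.** Now let $n$ be the total sample size in Theorem 2. Split the sample into $\lceil8\ln(1/\gamma)\rceil$ groups and apply (7) to each. Take pointwise medians of the real and imaginary parts. By Hoeffding's inequality, with probability at least $1-\gamma$ the resulting function $\bar h$ satisfies

$$\sup_{\mathcal B}|\bar h-h|\le\eta:=e^{Cr^2}\sqrt{\ln(1/\gamma)/n}.$$

If the groups would have fewer than $3n_0$ points, take $\bar h=0$ instead. The same bound holds because $|h|\le2re^{r^2/2}$ on $\mathcal B$.

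Return any 1-Lipschitz function whose smoothing $\hat h$ is within $\eta$ of $\bar h$ on $\mathcal B$, or zero if there is none. On the good event, $f$ itself qualifies, so $\sup_{\mathcal B}|\hat h-h|\le2\eta$.

For $x\in B_R$, $u\in B_1$ and complex $|\lambda|\le1$, the point $x+\lambda u$ lies in $\mathcal B$. Cauchy's estimate in $\lambda$ gives

$$|\nabla^k(\hat h-h)(x)[u,\dots,u]|\le2\eta\,k!.$$

The tensor is symmetric, so this bounds its norm. ∎

## C Proof of Theorem 3

### C.1 Preliminary

For $z\in\mathbb R^K$ with $K\ge2$, let $\Gamma_a(z)=z_a-\max_{a'\ne a}z_{a'}$. Each $\Gamma_a$ is $\sqrt2$-Lipschitz, and at most one of them is positive at any point. All the hard functions below are built from affine maps, maxima and minima, so they are ReLU networks. They ignore any unused coordinates.

Let $Z$ be standard Gaussian in $\mathbb R^K$, and let $\mu_K=\mathbb E\max_aZ_a$. For every real $s$,

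$$K\,\mathbb P(\Gamma_a(Z)+s>0)=\mathbb E\,e^{s\max_{a'}Z_{a'}-s^2/2}\ge e^{s\mu_K-s^2/2}.\tag{15}$$

Indeed, shifting coordinate $a$ shows that the probability equals $\mathbb E[\mathbf 1\{\Gamma_a(Z)>0\}e^{sZ_a-s^2/2}]$. Summing over $a$ gives the equality, and Jensen's inequality gives the rest.

With $t=\sqrt{2\ln K}$, we have $\mu_K\le t$. The classical expansion $\mu_K=t-(\ln\ln K+O(1))/(2t)$ [23] gives $\mu_K\ge t-(\ln\ln K)/t$ for large $K$.

For $Z'$ standard Gaussian in $\mathbb R^D$ and $\tau=1/(10\sqrt{2\ln D})$, (15) gives

$$D\,\mathbb P(\Gamma_j(Z')>2\tau)\ge3/4.\tag{16}$$

In each part we choose $f$ at random. By averaging, it suffices to treat deterministic algorithms.

### C.2 Main Result

**Part 1.** Let $K_*=\min(e^{2R^2},n)$ and $K=\max(K_0,\lceil K_*\rceil)$, where $K_0$ is a large absolute integer. Then $K\le n$ and $K_*\le K\le K_0K_*$. Put

$$t=\sqrt{2\ln K}\ge\min(2R,b_n)\ge R,\qquad D=n^8,\qquad\eta=\tfrac1{10}\sqrt{K/n},$$

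and take $\tau$ as in (16). On $\mathbb R^K\times\mathbb R^D$ define

$$\phi_{aj}(z,z')=\tfrac1{\sqrt2}\big(\min\{\Gamma_a(z),\Gamma_j(z'),2\tau\}-\tau\big)_+,\qquad f_\xi=\sum_{a,j}\xi_{aj}\phi_{aj},$$

where $\xi_{aj}\in\{\pm1\}$. The bumps are 1-Lipschitz, have height $\tau'=\tau/\sqrt2$, and have disjoint closed supports. So $f_\xi$ is 1-Lipschitz, and a local query can be answered by revealing at most one sign. We give that sign to the algorithm.

Under $\mathbb P_0$, let the signs be independent and uniform. Under $\mathbb P_a$, let the signs in row $a$ have mean $\eta$ instead. We draw $a$ uniformly and then draw $\xi$ from $\mathbb P_a$.

*The smoothing is close to its mean.* Let $H_{aj}(y)=\mathbb E\phi_{aj}(y+(Z,Z'))$ and $\bar h_a=\eta\sum_jH_{aj}$. For $y\in B_R$, Cauchy–Schwarz and (1) give

$$H_{aj}(y)\le e^{R^2/2}D^{-1/2}\le n^{-3}.$$

The $H_{aj}(y)$ also sum to at most $1$, so their squares sum to at most $n^{-3}$.

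Let $y\in B_R$ be determined by $a$ and the transcript. Conditionally on these, the unrevealed signs keep their independent prior laws. Chebyshev's inequality gives, with probability at least $0.99$,

$$\Big|\sum_{a',j}\xi_{a'j}H_{a'j}(y)-\bar h_a(y)\Big|\le2n\cdot n^{-3}+10n^{-3/2}\le12n^{-3/2}.\tag{17}$$

*A good point exists.* Let $p=\mathbb P(\Gamma_a(Z)+R>2\tau)$. By (16), $\bar h_a(Re_a)\ge\eta\tau'p/2$. Apply (15) with $s=R-2\tau\in(0,t]$ and use $2\tau t\le1$. This gives

$$Kp\ge\frac{e^{Rt-R^2/2}}{e\ln K}\ge\frac{e^{t/2}}{e\ln K}\ge40,\tag{18}$$

provided $K_0$ is large enough.

*The algorithm misses it.* Write the output as $\hat x=(\hat z,\hat z')$. Put $\pi_a=\mathbb P_Z(\Gamma_a(\hat z+Z)>0)$ and $S=\{a:\pi_a>10/K\}$. The $\pi_a$ sum to $1$, so $|S|\le K/10$. If $a\notin S$, then by (18),

$$\bar h_a(\hat x)\le\eta\tau'\pi_a\le\eta\tau'p/4.$$

Let $n_a$ be the number of distinct signs revealed in row $a$. The relative entropy of the transcript under $\mathbb P_0$ with respect to $\mathbb P_a$ is $-\frac12\ln(1-\eta^2)\,\mathbb E_0n_a\le\eta^2\mathbb E_0n_a$. Since $\sum_an_a\le n$, the inequalities of Pinsker and Jensen give

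$$\frac1K\sum_a\mathbb P_a(a\in S)\le\frac1{10}+\sqrt{\frac{\eta^2n}{2K}}\le\frac15.$$

Apply (17) at $Re_a$ and at $\hat x$. With probability at least $0.78$, the regret is at least $\eta\tau'p/4-24n^{-3/2}$. By (18) and (4),

$$\eta p\ge\frac c{\ln n}\cdot\frac{\exp\big(R\sqrt{2\ln K_*}-R^2/2\big)}{\sqrt{nK_*}}=\frac{c\,\varepsilon_n(R)}{\ln n}.$$

Since $\tau'\ge c/\sqrt{\ln n}$ and $\varepsilon_n(R)\ge n^{-1/2}$, part 1 follows.

**Part 2.** Let $K=10n$ and $f_a=(\Gamma_a-1)_+/\sqrt2$, with $a$ uniform. These functions have disjoint closed supports.

Run the algorithm on the zero function, and let $\hat x$ be its output. Its queries meet at most $n$ of the supports. At most $R^2\le n$ coordinates have $|\hat x_a|>1$. So with probability at least $4/5$, the algorithm also outputs $\hat x$ on $f_a$, and $|\hat x_a|\le1$.

Comparing coordinate $a$ with another coordinate of magnitude at most $1$ gives $\mathbb Ef_a(\hat x+Z)\le3$. On the other hand, Jensen's inequality gives

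$$\mathbb Ef_a(Re_a+Z)\ge\big(R-1-\sqrt{2\ln K}\big)/\sqrt2.$$

Since $\sqrt{2\ln K}=b_n+o(1)$, part 2 follows.

**Part 3.** Choose $t_k$ so that $\mathrm{He}_{k-1}\ge1$ on $[t_k,\infty)$. Let $D=2n$ and take $\tau$ as in (16). On $\mathbb R\times\mathbb R^D$ define

$$\phi_j(z_0,z')=\tfrac1{\sqrt2}\big(\min\{z_0-t_k,\ \Gamma_j(z')-\tau\}\big)_+,\qquad f_\xi=\sum_j\xi_j\phi_j,$$

with independent uniform signs. Again $f_\xi$ is 1-Lipschitz, and each query reveals at most one sign. By (5),

$$\nabla^kh(0)[e_0,\dots,e_0,\cdot\,]=\sum_j\xi_jv_j,\qquad v_j=\mathbb E[\mathrm{He}_{k-1}(Z_0)\nabla\phi_j(Z_0,Z')].$$

Almost everywhere, $\partial\phi_j/\partial z_j'=2^{-1/2}\mathbf 1\{0<\Gamma_j-\tau<z_0-t_k\}$. Hence

$$|v_j|\ge2^{-1/2}\,\mathbb P(Z_0>t_k+1)\,\mathbb P(\tau<\Gamma_j(Z')<1).$$

By the equality in (15), $D\,\mathbb P(\Gamma_j(Z')>1)$ decreases with $D$. At $D=2$ it equals $\mathbb P(|Z'_1-Z'_2|>1)<1/2$. Together with (16), this gives $\mathbb P(\tau<\Gamma_j(Z')<1)\ge1/(4D)$. Thus $|v_j|\ge2c_k/n$ for some $c_k>0$ depending only on $k$.

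Condition on the transcript, and let $V$ be the sum of $\xi_jv_j$ over the unrevealed signs. There are at least $n$ of these, so $\mathbb E|V|^2\ge4c_k^2/n$. Also $\mathbb E|V|^4\le3(\mathbb E|V|^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(|V|\ge c_k/\sqrt n)\ge3/16$.

The law of $V$ is symmetric, and $\max(|V-u|,|V+u|)\ge|V|$ for every fixed vector $u$. So $\mathbb P(|V-u|\ge c_k/\sqrt n)\ge3/32$. Take $u$ to be $\hat T[e_0,\dots,e_0,\cdot\,]$ minus the contribution of the revealed signs. Then $\|\hat T-\nabla^kh(0)\|\ge|V-u|$, which proves part 3. ∎
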